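\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{theoremApp}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof that Almost All Feasible Instances of 2-TSP with
Vertex Requisitions Are Solvable in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:} We study the Travelling Salesman Problem on
$n$ vertices in which every position of the tour has a list of one or
two admissible vertices. Eremeev and Kovalenko showed that almost all
feasible instances can be solved in $O(n)$ arithmetic operations. Their
result rests on a counting theorem of Serdyukov, for which we give a
proof of a few lines. Two double counts and the Cauchy--Schwarz
inequality show that a uniformly chosen feasible system of lists admits
at most $e\sqrt n$ solutions on average. We also give a self-contained
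version of the algorithm, which runs in linear time both for almost all
feasible systems and on average over them, for arbitrary arc weights.

\section{INTRODUCTION}\label{sec:intro}

\noindent In the {\sc Travelling Salesman Problem} (TSP), a classical
NP-hard problem~\cite{GJ}, one seeks a Hamiltonian circuit of least
weight in a complete digraph on $n$ vertices. In the {\sc $k$-TSP with
Vertex Requisitions} ($k$-TSPVR) of A.I.~Serdyukov~\cite{S85}, the
$i$-th vertex of the circuit has to come from a prescribed set $X^i$ of
at most $k$ vertices.

The case $k=2$ is already strongly NP-hard~\cite{S78}. However, a
feasible instance has exactly $2^q$ solutions, where $q$ is the number
of cycles in an associated bipartite graph, and Serdyukov~\cite{S78}
proved that $q\le 1.1\ln n$ for almost all feasible instances.
A.V.~Eremeev and Yu.V.~Kovalenko~\cite{EK17}, building on~\cite{EK14},
gave an algorithm with running time $O(n+q2^q)$ and concluded that
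almost all feasible instances are solvable in $O(n)$ time.

The main difficulty lies in the bound on $q$. Serdyukov's proof, as
presented in~\cite{EK17}, starts from the mean and variance of the number
of cycles in a random permutation and passes to derangements by inclusion
and exclusion. It then splits the graphs into classes indexed by
derangements up to reversal of cycles, and compares weighted sums over
these classes.

Our proof needs neither cycle statistics nor a classification of graphs.
We count the systems of requisitions that admit one given tour, and those
that admit two given tours. By the Cauchy--Schwarz inequality, the two
counts bound the average number of solutions by $n!\,e^n/n^n\le e\sqrt n$.
Serdyukov's theorem follows, with an explicit rate of convergence. In the
algorithm we keep the reduction of~\cite{S78,EK17} and replace the Gray
code enumeration by a plain recursion, which takes $O(n+2^q)$ time in
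total.

Computing two moments of the number of perfect matchings is a classical
technique, see e.g. O'Neil~\cite{ON}. The closest estimate known to us is
due to Lehmann, Sanders and Walzer~\cite{LSW}. In their analysis of
perfect hashing, each of $n$ keys draws two of $n$ cells independently,
and the expected number of placements, given that one exists, is shown to
be $O(\sqrt n)$. That distribution differs from the present one, since a
given singleton is half as likely as a given pair. Their proof analyses
the components of a random pseudoforest by exposing the graph in stages.
They also give a short argument based on counting trees, but it loses a
factor of order $\sqrt n$, which is too much for the threshold
$1.1\ln n$. Our count yields the $O(\sqrt n)$ bound in their model as
well.

Section~\ref{sec:problem} fixes the notation.
Section~\ref{sec:method} describes the set of feasible solutions.
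Section~\ref{sec:alg} states the counting theorem and derives the running
time, and Section~\ref{sec:concl} concludes. The new proof of the counting
theorem is given in the appendix.

\section{PROBLEM FORMULATION}\label{sec:problem}

\noindent Let $X$ be a set of $n\ge2$ vertices and let
$X_n=\{1,\dots,n\}$ be the set of positions. An instance of 2-TSPVR
consists of requisitions $X^1,\dots,X^n\subseteq X$, each of size one or
two, and of arc weights $\rho(x,y)\ge 0$, $x\ne y$. A {\em feasible
solution} is a bijection $f\colon X_n\to X$ with $f(i)\in X^i$ for
every~$i$. We write $F$ for the set of feasible solutions and call the
instance {\em feasible} if $F\neq\emptyset$. The goal is to minimize
$$
\rho(f)=\sum_{i=1}^n\rho(f(i),f(i+1))
$$
over $F$, where position $n+1$ means position $1$.

As in~\cite{EK17}, the input lists for each $i$ only the weights of the
at most four arcs from $X^i$ to $X^{i+1}$, and an addition, subtraction or
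comparison of weights takes unit time.

\section{SOLUTION METHOD}\label{sec:method}

\noindent The construction in this section comes from~\cite{S78,EK17}; we
include its justification. Represent the requisitions by the bipartite
graph $\bar G$ with parts $X_n$ and $X$ in which position $i$ is adjacent
to the elements of $X^i$. The feasible solutions are then the perfect
matchings of $\bar G$. Let $q=q(\bar G)$ be the number of cycles in
$\bar G$.

\medskip
{\bf\textit{Algorithm 1. Removing forced edges}}
\smallskip

{\bf Step 1.} While the graph has a vertex $z$ of degree one, record its
edge $\{z,y\}$ and delete both $z$ and $y$.

{\bf Step 2.} If the remaining graph $\bar G'$ has an isolated vertex,
report infeasibility. Otherwise list the components of $\bar G'$.
\medskip

There are at most $2n$ edges, so with a queue of vertices of degree one
this takes $O(n)$ time. A recorded edge belongs to every perfect matching
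of the current graph. Hence the perfect matchings of $\bar G$ are exactly
those of $\bar G'$ extended by the recorded edges. In particular, a report
of infeasibility is correct.

Suppose that there is no such report. The two parts of $\bar G'$ have the
same size $m\ge0$, there are at most $2m$ edges, and all degrees are at
least two. So all degrees equal two, and $\bar G'$ is a disjoint union of
even cycles, each having two perfect matchings.

Moreover, every cycle $C$ of $\bar G$ survives in $\bar G'$. Indeed, the
positions on $C$ have no neighbours outside $C$, so every perfect matching
pairs the vertices of $C$ among themselves. The first recorded edge to
meet $C$ would therefore have both ends on $C$, and neither end could have
degree one. Thus $\bar G'$ has exactly $q$ components, and every feasible
instance satisfies
\begin{equation}\label{eq:F}
|F|=2^{q}.
\end{equation}

Label the two matchings of each cycle by $0$ and $1$. The feasible
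solutions $f_\delta$ are now indexed by the vectors $\delta\in\{0,1\}^q$.
The vertex $f_\delta(i)$ depends only on $\delta_j$ if $i$ lies on the
$j$-th cycle, and it is constant if $i$ lies on no cycle.

\section{LINEAR TIME FOR ALMOST ALL FEASIBLE INSTANCES}\label{sec:alg}

\noindent Let $\chi_n$ be the set of graphs $\bar G$, on the labelled
parts $X_n$ and $X$, that arise from feasible instances. Following
\cite{EK17}, ``almost all feasible instances'' refers to a fraction of
$\chi_n$ tending to one. Nothing is assumed about the distribution of the
weights.

\begin{definition}{\rm\cite{S78}}
A graph $\bar G\in\chi_n$ is {\em good} if it has at most $1.1\ln n$
cycles. The set of good graphs is denoted by $\bar\chi_n$.
\end{definition}

\begin{theorem}\label{th:count}
The average of $2^{q(\bar G)}$ over $\bar G\in\chi_n$ is at most
$e\sqrt n$. Consequently,
$$
|\bar\chi_n|/|\chi_n|\ \ge\ 1-e\,n^{-0.26}\ \longrightarrow\ 1
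\quad\mbox{as } n\to\infty .
$$
\end{theorem}

The limit relation is Serdyukov's theorem (Theorem~1 in~\cite{EK17}). The
proof in the appendix uses nothing about the cycles of $\bar G$
except~(\ref{eq:F}).

We turn to the algorithm. As in~\cite{EK14,EK17}, the weights are first
aggregated over cycles and pairs of cycles. Each term
$\rho(f_\delta(i),f_\delta(i+1))$ depends on at most two coordinates of
$\delta$, so it is a multilinear polynomial in these coordinates, whose
coefficients are found in $O(1)$ time. Adding up the $n$ terms, we obtain
in $O(n+q^2)$ time the representation
\begin{equation}\label{eq:poly}
\rho(f_\delta)=c+\sum_{j=1}^q b_j\delta_j+
\sum_{1\le j<l\le q}a_{jl}\delta_j\delta_l .
\end{equation}

\medskip
{\bf\textit{Algorithm 2. Finding an optimal tour}}
\smallskip

{\bf Step 1.} Run Algorithm~1 and compute the coefficients
in~(\ref{eq:poly}).

{\bf Step 2.} Minimize~(\ref{eq:poly}) by recursion on the number $k$ of
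free variables, starting from $k=q$. If $k=0$, return the constant term
and the empty vector. Otherwise substitute $\delta_k=0$ and $\delta_k=1$,
solve both subproblems, and return the smaller value together with its
minimizer, extended by the corresponding $\delta_k$.

{\bf Step 3.} Output $f_\delta$ for the minimizer $\delta$ found.
\medskip

Substituting a value for $\delta_k$ adds $b_k\delta_k$ to $c$ and
$a_{jk}\delta_k$ to $b_j$ for each $j<k$. The remaining quadratic
coefficients do not change, so all calls share one table of them. A call
with $k$ free variables thus takes $O(k+1)$ time apart from its subcalls,
and there are $2^{q-k}$ such calls. We have
$\sum_{k=0}^q(k+1)2^{q-k}<4\cdot2^q$ and $q^2=O(2^q)$, so the total time
is $O(n+2^q)$.

For a good graph, $2^q\le n^{1.1\ln2}<n^{0.77}$. Together with
Theorem~\ref{th:count}, this proves the following statement, which
contains the main result of~\cite{EK17}.

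\begin{theorem}\label{th:time}
Algorithm~2 solves every feasible instance of 2-TSPVR in
$O(n+2^{q(\bar G)})$ time. For arbitrary weights, this is $O(n)$ whenever
$\bar G$ is good, and hence for almost all feasible instances. The
average of the running time over $\bar G\in\chi_n$ is also $O(n)$.
\end{theorem}

\section{CONCLUSION}\label{sec:concl}

\noindent We proved that almost all feasible instances of 2-TSPVR are
solvable in linear time by counting solutions instead of cycles. The same
count bounds the fraction of exceptional instances and the average running
time. The estimates for almost all instances that accompany the local
search neighborhood and the integer programming model of~\cite{EK17} rely
on the same counting theorem, so the new proof serves them too.

A natural next question is which non-uniform distributions of
requisitions, such as those produced by the recombination operators
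of~\cite{EK14}, admit a similar estimate.

\begin{thebibliography}{9}

\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability. A
Guide to the Theory of NP-Completeness. W.H.~Freeman, San Francisco
(1979)

\bibitem{S85} Serdyukov, A.I.: Complexity of solving the travelling
salesman problem with requisitions on graphs with small degree of
vertices. Upravlyaemye Sistemy. 26, 73--82 (1985) (In Russian)

\bibitem{S78} Serdyukov, A.I.: On travelling salesman problem with
prohibitions. Upravlyaemye Sistemy. 17, 80--86 (1978) (In Russian)

\bibitem{EK17} Eremeev, A.V., Kovalenko, Yu.V.: On solving travelling
salesman problem with vertex requisitions. Yugoslav Journal of Operations
Research. 27~(4), 415--426 (2017). arXiv:1703.03963

\bibitem{EK14} Eremeev, A.V., Kovalenko, J.V.: Optimal recombination in
genetic algorithms for combinatorial optimization problems: Part~II.
Yugoslav Journal of Operations Research. 24~(2), 165--186 (2014)

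\bibitem{ON} O'Neil, P.E.: Asymptotics in random $(0,1)$-matrices.
Proceedings of the American Mathematical Society. 25, 39--45 (1970)

\bibitem{LSW} Lehmann, H.-P., Sanders, P., Walzer, S.: ShockHash: Towards
optimal-space minimal perfect hashing beyond brute-force.
arXiv:2308.09561 (2023). Extended version: arXiv:2310.14959

\end{thebibliography}

\section*{APPENDIX}

\begin{theoremApp}
The average of $2^{q(\bar G)}$ over $\bar G\in\chi_n$ is at most
$e\sqrt n$. Consequently, $|\bar\chi_n|/|\chi_n|\ge1-e\,n^{-0.26}$.
\end{theoremApp}

{\bf Proof.} Write $F(\bar G)$ for the set of feasible solutions of
$\bar G$. A given vertex $x$ lies in exactly $n$ possible requisitions,
namely the sets $\{x,y\}$ with $y\in X$, where $y=x$ is allowed. Two
distinct vertices lie together in exactly one.

Hence each of the $n!$ bijections $f\colon X_n\to X$ is a feasible
solution for exactly $n^n$ graphs, all of which belong to $\chi_n$, and
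\begin{equation}\label{eq:first}
\sum_{\bar G\in\chi_n}|F(\bar G)|=n!\,n^n .
\end{equation}
Likewise, two bijections $f,g$ that agree in exactly $k$ positions are
both feasible for exactly $n^k$ graphs. Given $f$, there are at most
$\binom nk(n-k)!=n!/k!$ such bijections $g$. Therefore
\begin{equation}\label{eq:second}
\sum_{\bar G\in\chi_n}|F(\bar G)|^2\le n!\sum_{k=0}^n\frac{n!}{k!}\,n^k
\le (n!)^2e^n .
\end{equation}
By the Cauchy--Schwarz inequality, (\ref{eq:first}) and~(\ref{eq:second}),
\begin{equation}\label{eq:cs}
\frac{\sum|F(\bar G)|}{|\chi_n|}\le
\frac{\sum|F(\bar G)|^2}{\sum|F(\bar G)|}\le
\frac{n!\,e^n}{n^n}\le e\sqrt n ,
\end{equation}
where the last step is the standard bound $n!\le e\sqrt n\,(n/e)^n$. In
view of~(\ref{eq:F}), this is the first claim.

A graph that is not good has $2^{q(\bar G)}>n^{1.1\ln2}>n^{0.76}$. By
Markov's inequality, the fraction of such graphs in $\chi_n$ is at most
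$e\sqrt n/n^{0.76}=e\,n^{-0.26}$. Q.E.D.

\medskip
{\bf Remark.} In the model of~\cite{LSW}, each position receives an
ordered pair from $X\times X$. Let $Z$ be the number of ways to select one
coordinate of every pair so that the selected vertices are distinct.
Summing over all assignments of pairs gives
$$
\sum Z=2^nn!\,n^n,\qquad
\sum Z^2=2^nn!\sum_{k=0}^n\binom nk(n-k)!\,n^k,
$$
where $k$ counts the positions at which two selections use the same
coordinate. As in~(\ref{eq:cs}), the average of $Z$ over the assignments
with $Z>0$ is at most $e\sqrt n$.

\end{document}
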